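# Isotonic $l_p$–regression on rooted trees ($1<p<\infty$) to $L$ binary digits in $O(r\log(pL))$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $r$ weighted observations be attached to the $n$ vertices of a rooted tree, and let $1<p<\infty$ be real. We give a deterministic algorithm which finds every value of the isotonic $l_p$–regression, to within $2^{-L}$ times the range of the data, in $O(r\log(pL))$ operations. An operation is an exact arithmetic operation on reals, a comparison or a $(p-1)$th power. The bound for bisection is $O(rL)$. If $p$ is fixed and exact $l_p$–means are available in linear time, we obtain the exact regression in $O(r\log 2n)$ operations. The expected number is $O(r\log\log r)$ for independent observations in $[0,1]$ with polynomially bounded densities. The approximation algorithm applies to a class of smooth losses. For deterministic methods that treat a loss of this class as a black box, the factor $\log L$ is necessary once $L\ge\log^2(100n)$.

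*Key words:* $L_p$–norm, isotonic regression, rooted tree, Newton's method, arithmetic complexity.

*AMS subject classification:* 62J05, 68Q25, 90C25.

## 1 Introduction

Let $T$ be a rooted tree on a set $X$ of $n$ vertices, and write $x\preceq v$ if $v$ lies on the path from $x$ to the root. A function $f:X\to\mathbb R$ is *isotonic* if $x\preceq v$ implies $f(x)\le f(v)$. We are given observations $y_1,\dots,y_r$ with weights $w_i>0$. Observation $i$ is carried by a vertex $x_i$, and every vertex carries at least one. For $1<p<\infty$ the *isotonic $l_p$–regression* $\hat f$ is the unique isotonic function minimizing
$$\sum_{i=1}^r w_i\,|y_i-f(x_i)|^p .$$
Let $\Delta=\max y_i-\min y_i>0$. For an integer $L\ge2$, an *$L$–digit solution* is an isotonic $f$ with $|f(x)-\hat f(x)|\le 2^{-L}\Delta$ for all $x$. We write $\log$ for the binary logarithm.

Chepoi, Cogneau and Fichet [5, Proposition 1] solved the unweighted problem by pooling violators, in $O(nr)$ operations. This count treats the $l_p$–mean of a sample as computable exactly in linear time. Faster exact algorithms have since been found for special exponents. With one observation per vertex, they take $O(n\log n)$ time for $p=2$ [12] and $p=1$ [13], and $O(n)$ time for $p=\infty$ [14]. The bound $O(n\log n)$ extends to piecewise quadratic losses [9].

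For $p=1,2$ these algorithms use the fact that a sum of polynomial pieces is again a polynomial. A general real exponent offers no such summary of a pooled sample. The standard method is then bisection on the values [1, 8, 13], which gives an $L$–digit solution in $O(rL)$ operations. The interior point methods for arbitrary partial orders [4, 10] do not improve this bound on trees.

Our main result, Proposition 2, reduces the dependence on $L$ exponentially. *For every real $1<p<\infty$, an $L$–digit solution can be found deterministically in $O(r\log(pL))$ operations.* The implied constant is absolute. For fixed $p$ and accuracy $\Delta/r^{O(1)}$, the bound drops from $O(r\log r)$ to $O(r\log\log r)$. We count exact arithmetic operations, comparisons and evaluations of $|u|^{p-1}$, and make no claim about bit complexity. No $l_p$–means or floor function are used. If exact means are allowed, as in [5], the method yields the exact regression (Proposition 3). Proposition 4 is a lower bound for methods that treat the loss as a black box.

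Several ingredients are borrowed. Threshold splitting is the method of [1, 8, 13], and the recursion in Lemma 2 is the dynamic program of [9]. For one equation, a search on a logarithmic scale followed by Newton's method is due to Ye [16]. Testing the median of local critical values is Megiddo's idea [11]. The tree partition follows Frederickson [6], and short pieces are used in [9] to obtain $O(n\log\log n)$ time for piecewise linear losses on a path. The distinction between near and far terms recalls the multipole method [7]. Our contribution is to arrange the computation so that an observation is handled only $O(\log(pL))$ times on average, however large the tree is.

## 2 Tangents and threshold tests

Let $\kappa$ be a positive integer. Call a continuous function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ *$\kappa$–admissible* if it is twice continuously differentiable away from $0$ and
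$$\psi'(u)>0,\qquad |u\,\psi''(u)|\le\kappa\,\psi'(u)\qquad(u\ne0).$$
Put $\rho(u)=\int_0^u\psi$. The loss at a vertex $x$ and its derivative are
$$g_x(t)=\sum_{i:\,x_i=x}w_i\,\rho(t-y_i),\qquad D_x(t)=\sum_{i:\,x_i=x}w_i\,\psi(t-y_i).$$
From now on $\hat f$ is the isotonic minimizer of $\sum_x g_x(f(x))$, and evaluating $\psi$ or $\psi'$ is one operation. The $l_p$ problem corresponds to $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$ and $\kappa=\lceil p\rceil$; here $\psi'(u)=(p-1)\psi(u)/u$. Rescaling the argument preserves admissibility, so we assume $\min y_i=0$ and $\max y_i=1$. Then $0\le\hat f\le1$.

We shall regard the error of a tangent as a displacement of the argument. This makes all estimates independent of the weights.

**Lemma 1** *If $u\neq0$ and $|h|\le|u|/(8\kappa)$, then $\psi(u)+h\psi'(u)=\psi(u+h+\theta)$ for some $\theta$ with $|\theta|\le4\kappa h^2/|u|$.*

**Proof:** Put $\mu=8\kappa|h|/(3|u|)\le1/3$. If $|v-u|\le2|h|$, then $|v|\ge3|u|/4$. Since $|(\ln\psi')'(v)|\le\kappa/|v|$, we get $e^{-\mu}\le\psi'(v)/\psi'(u)\le e^{\mu}$ for these $v$. As $e^\mu<2$, the number $\psi(u)+h\psi'(u)$ lies between $\psi(u+e^{-\mu}h)$ and $\psi(u+e^{\mu}h)$. Hence $|\theta|\le(e^\mu-1)|h|\le\frac32\mu|h|=4\kappa h^2/|u|$. □

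The next lemma is standard. It holds for any strictly convex losses $g_x$ which attain their minima, with $D_x$ the right derivative. A set $U$ is an *upper set* if $x\in U$ and $x\preceq v$ imply $v\in U$. Put $D_U=\sum_{x\in U}D_x$ and
$$S_x(t)=D_x(t)+\sum_{c\text{ child of }x}\min\{S_c(t),0\},\qquad z_x=\inf\{t:S_x(t)\ge0\}.\tag{1}$$

**Lemma 2** *(a) We have $\hat f(x)=\min\{z_v:v\succeq x\}$. Thus $\hat f(x)>t$ if and only if $S_v(t)<0$ for all $v\succeq x$. If the $D_x$ are continuous, then $\hat f(x)\ge t$ if and only if $S_v(t)\le0$ for all $v\succeq x$.*

*(b) The set $\{\hat f>t\}$ is the smallest upper set minimizing $D_U(t)$.*

**Proof:** Let $F_x(t)$ be the least cost of the subtree of $x$ given $f(x)=t$. By induction from the leaves,
$$F_x(t)=g_x(t)+\sum_cF_c(\min\{t,z_c\}),$$
and $F_x$ is strictly convex, with right derivative $S_x$ and minimizer $z_x$. So the root takes its own $z$–value, and any other vertex takes the smaller of its $z$–value and the value of its parent. This proves (a).

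By a similar induction, $S_x(t)$ is the minimum of $D_U(t)$ over the nonempty upper sets of the subtree of $x$. Let $x$ be the root or a child of an included vertex. A minimizer must include $x$ if $S_x(t)<0$, and may omit it otherwise. Now (b) follows from (a). □

## 3 The regression problem for small trees

Call an edge *slack* if $\hat f$ differs at its two ends, and *tight* otherwise. Deleting slack edges does not change the regression, because a local minimum of a convex problem is global. Contracting tight edges and pooling their observations does not change it either.

A *subproblem* is a tree obtained from $T$ by such operations, together with an interval $[a,b]$ containing its values. In any subproblem,
$$\begin{aligned}D_x(\hat f(x))<0&\ \Longrightarrow\ x\text{ has a parent with the same value},\\ D_x(\hat f(x))>0&\ \Longrightarrow\ x\text{ has a child with the same value},\end{aligned}\tag{2}$$
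since otherwise moving $\hat f(x)$ alone would lower the cost.

To *split* a subproblem at $t$, we find the sets $\{\hat f<t\}$, $\{\hat f=t\}$ and $\{\hat f>t\}$ by Lemma 2(a). Their components, with the correspondingly reduced intervals, are the new subproblems. The cost is linear in the number of observations involved. A subproblem is finished when $b-a\le2^{-L}$, and its vertices then receive the value $a$. We start from $T$ and $[0,1]$ and go through three stages.

*Stage 1.* While some observations of the subproblem lie in $(a,b)$, split at their median.

*Stage 2.* Put $h=(b-a)/2$ and split at $a+h$. In the lower half, use splits to perform a binary search among the points $a+2^{-j}h$, $0\le j\le\bar L$, where $\bar L$ is the least power of two with $\bar L\geq L$. Treat the upper half symmetrically. After the numbers $2^{-2^e}$ have been computed by squaring, each point of the search costs $O(1)$ operations.

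An unfinished subproblem now has an interval $[a+d,a+2d]$ or $[b-2d,b-d]$ for some $d>0$. This interval is at distance at least $d$ from all its observations. Bisect until the length is at most $d/(16\kappa)$. The number $d$ is inherited by all later subproblems.

*Stage 3.* Repeat the following step. Put $\lambda=b-a$ and $\eta=4\kappa\lambda^2/d$. For each vertex $x$ with at most one child, let $\zeta_x$ be the point of $[a,b]$ nearest to the zero of the tangent
$$\tilde D_x(t)=D_x(a)+(t-a)D_x'(a).$$
Let $t$ be a median of the $\zeta_x$, and split at $t-\eta$ and $t+\eta$. For each of the vertices $x$ just considered:

(i) if $\hat f(x)>t+\eta$ and $\zeta_x\le t$, contract the edge to its child;

(ii) if $\hat f(x)<t-\eta$ and $\zeta_x\ge t$, contract the edge to its parent.

At the end, replace the value at each vertex $x$ by the minimum of the values at the vertices $v\succeq x$. This *final pass* makes the function isotonic. It does not increase the maximum error, since $\hat f$ is isotonic.

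**Proposition 1** *For a $\kappa$–admissible $\psi$ this algorithm finds an $L$–digit solution in $O(r\log(r\kappa L))$ operations.*

**Proof:** We first check that the edges in (i) and (ii) exist and are tight. By Lemma 1, applied to each observation,
$$D_x(t-\eta)\le\tilde D_x(t)\le D_x(t+\eta).$$
In case (i) we have $t<b$, so $\zeta_x\le t$ implies $\tilde D_x(t)\ge0$. Hence $D_x(\hat f(x))>0$, and (2) applies to the only possible child of $x$. In case (ii) we have $t>a$, so $\tilde D_x(t)\le0$ and $D_x(\hat f(x))<0$. Again (2) applies.

Stage 1 has depth $O(\log 2r)$, and Stage 2 has depth $O(\log(\kappa L))$. Consider a step of Stage 3 on a tree with $m$ vertices. At least $m/2$ of them have at most one child, and at least $m/4$ of these have $\zeta_x\le t$. Each such vertex either lies outside $\{\hat f>t+\eta\}$ or causes the contraction of a different edge. So this upper part is left with at most $3m/4$ vertices. The same holds for the lower part.

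The middle part has an interval of length at most $2\eta$. There the quantity $q=8\kappa\lambda/d$ is replaced by at most $q^2$. Initially $q\le1/2$, it never increases, and $\lambda\le q$. A vertex therefore falls into a middle part at most $\lceil\log L\rceil$ times, and into an outer part $O(\log 2n)$ times.

Subproblems of the same depth have disjoint observations, and medians take linear time [3]. Each depth thus costs $O(r)$ operations. □

## 4 The regression problem for large trees

It remains to remove $r$ from the logarithm. Put $N=\kappa L$ and $k=N^4$. Proposition 1 suffices if $r\le k$, so assume $r>k$. We reduce the problem to a tree with $O(r/k)$ vertices, on which $L$ rounds of bisection are affordable provided that the derivatives are only estimated.

### 4.1 Reduction to a skeleton

Going up from the leaves, mark a vertex when it carries at least $k$ observations together with those descendants not yet separated from it by a mark. Then mark the root, and every vertex having two children whose subtrees contain marks. The set $V$ of marked vertices has size $O(r/k)$. The *skeleton* is the rooted tree on $V$ in which the parent of a vertex is its nearest marked proper ancestor.

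Let $C$ be a component of $T-V$. It carries fewer than $k$ observations, and its top vertex has a marked parent. At most one marked vertex has its parent in $C$, for otherwise a vertex of $C$ would have been marked. If this *marked child* exists, let $P$ be the path from its parent to the top of $C$. If not, let $P=\emptyset$.

Let $f^-$ be the regression of $C$ taken alone. Let $f^+$ be the regression of the forest $C-P$, extended by $+\infty$ on $P$. Both are isotonic on $C$, and $f^-\le f^+$ by Lemma 2(a).

**Lemma 3** *Let $a\le b$. The cheapest isotonic function on $C$ which is at most $b$ everywhere and at least $a$ on $P$ is*
$$\min\{b,\varphi_a\},\qquad\text{where }\varphi_a=\max\{f^-,\min\{a,f^+\}\}.\tag{3}$$
*Up to an additive constant its cost is $A_C(a)+B_C(b)$, where*
$$A_C(a)=\sum_{x\in C}g_x(\varphi_a(x)),\qquad B_C(b)=\sum_{x\in C}g_x(\min\{b,f^-(x)\}).$$

**Proof:** Compute $S_x$ and $z_x$ within $C$, and repeat the proof of Lemma 2(a) with the lower bound added. By induction up $P$, the function $F_x$ for $x\in P$ is defined for $t\ge a$ and still has right derivative $S_x$. Its minimizer is $\max\{a,z_x\}$. The optimal value at any $x\in C$ is therefore
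$$\min\{b,\ f^+(x),\ \max\{a,m(x)\}\},\qquad m(x)=\min\{z_v:v\in P,\ v\succeq x\},$$
an empty minimum being $+\infty$. Since $f^-=\min\{f^+,m\}$, this is (3).

If $b<f^-(x)$, then $\varphi_a(x)=f^-(x)$. Otherwise $\varphi_a(x)\le b$. In both cases
$$g_x(\min\{b,\varphi_a(x)\})=g_x(\varphi_a(x))+g_x(\min\{b,f^-(x)\})-g_x(f^-(x)).\qquad\square$$

Add $B_C$ to the loss of the marked parent of $C$, and $A_C$ to the loss of its marked child if there is one. (If there is none, $A_C$ is constant.) By Lemma 3, the restriction of $\hat f$ to $V$ is the regression on the skeleton for these losses.

Let $G_v$ be the right derivative of the new loss of $v\in V$. It is a sum of *bundles* of the form
$$G(t)=\sum_{i:\ \alpha_i\le t<\beta_i}w_i\,\psi(t-y_i).$$
Each observation of $v$ itself gives a bundle of one term, with $(\alpha_i,\beta_i)=(-\infty,+\infty)$. The function $B_C$ gives a bundle with $(\alpha_i,\beta_i)=(-\infty,f^-(x_i))$, and $A_C$ gives one with $(\alpha_i,\beta_i)=(f^-(x_i),f^+(x_i))$. In the last two cases $i$ runs over the observations of $C$. A bundle has at most $k$ terms, and there are at most $2r$ terms in all.

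A single term, switched on at $\alpha_i$ and off at $\beta_i$, need not be monotone. The following lemma nevertheless lets us displace the arguments of the terms independently.

**Lemma 4** *For every bundle $G$, all $t_1\le t_2$ and all $\tau_i\in[t_1,t_2]$,*
$$G(t_1)\ \le\sum_{i:\ \alpha_i\le t_1,\ \beta_i>t_2}w_i\,\psi(\tau_i-y_i)\ \le\ G(t_2).$$
*In particular $G$ is nondecreasing, and the losses on the skeleton are strictly convex.*

**Proof:** Since $\psi$ is increasing, two facts suffice. First, the terms of $G(t_1)$ omitted from the middle sum have total at most $0$ at $t_1$. Second, the omitted terms of $G(t_2)$ have total at least $0$ at $t_2$.

For an observation of a marked vertex nothing is omitted. For $B_C$ only the first group occurs. It is carried by $\{f^->t_1\}\setminus\{f^->t_2\}$, and Lemma 2(b) at $t_1$ gives the required sign.

For $A_C$ consider the upper sets
$$U=\{f^->t_1\}\cup\{f^+>t_2\},\qquad U'=\{f^->t_1\}\cap\{f^+>t_2\}.$$
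We have $P\subseteq U\subseteq\{f^+>t_1\}$, and the first group is carried by $\{f^+>t_1\}\setminus U$. By Lemma 2(b) for the trees of $C-P$, the set $\{f^+>t_1\}$ minimizes the sum of derivatives at $t_1$ among upper sets containing $P$. This gives the first fact.

Likewise $\{f^->t_2\}\subseteq U'$, and the second group is carried by $U'\setminus\{f^->t_2\}$. Lemma 2(b) for $C$ at $t_2$ gives the second fact. □

We compute $f^-$ and $f^+$ by Proposition 1, with absolute error at most $2^{-L'}$, where $L'=L+4+\lceil\log k\rceil$. Over all components this costs $O(r\log N)$ operations.

Every finite endpoint $\alpha_i$ or $\beta_i$ now lies in a known closed interval of length $2^{1-L'}$. For one bundle, the union of these intervals has length at most $2k\cdot2^{1-L'}\le2^{-L-2}$. Find its connected components by sorting. Let $\tilde\alpha_i$ and $\tilde\beta_i$ be the left ends of the components containing $\alpha_i$ and $\beta_i$. Infinite endpoints are kept.

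Given a number $s$, let $s'$ be the right end of the component containing $s$, or $s'=s$ if there is none. Then $s\le s'\le s+2^{-L-2}$. Moreover $\tilde\alpha_i\le s$ is equivalent to $\alpha_i\le s'$, and similarly for $\beta_i$.

For $\gamma\ge2^{-L-1}$, a *$\gamma$–estimate* of $G_v(t)$ is any number
$$\tilde G_v(t)=\sum_{i:\ \tilde\alpha_i\le t-\gamma,\ \tilde\beta_i>t+\gamma/2}w_i\,\psi(\tau_i-y_i),\qquad|\tau_i-t|\le\gamma/2,\tag{4}$$
where the sum runs over the terms of all bundles of $v$. Within one bundle, the conditions of summation are equivalent to $\alpha_i\le t_1$ and $\beta_i>t_2$, for some $t_1\in[t-\gamma,t-\gamma/2]$ and $t_2\in[t+\gamma/2,t+\gamma]$. Lemma 4 thus gives
$$G_v(t-\gamma)\le\tilde G_v(t)\le G_v(t+\gamma).\tag{5}$$

### 4.2 Bisection with inexact derivatives

Put $\delta_s=2^{-s}$. For $s=0,\dots,L$ we construct an isotonic function $c_s:V\to\delta_s\mathbb Z$ with
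$$|c_s(v)-\hat f(v)|\le\delta_s\qquad(v\in V),\tag{6}$$
starting from $c_0=0$. In round $s<L$ put $\gamma=\delta_s/4$ and
$$J_v=\{c_s(v)\pm\gamma,\ c_s(v)\pm3\gamma,\ c_s(v)\pm5\gamma,\ c_s(v)\pm7\gamma\}.$$
Obtain a $\gamma$–estimate $\tilde G_v(t)$ for each $t\in J_v$. Going up the skeleton, compute
$$\tilde S_v(t)=\tilde G_v(t)+\sum_{u\text{ child of }v,\ t\in J_u}\min\{\tilde S_u(t),0\}\qquad(t\in J_v).$$
Going down, call $v$ *high* at $t\in J_v$ if $\tilde S_v(t)<0$ and, in case $v$ has a parent $u$ with $t\in J_u$, that parent is high at $t$.

**Lemma 5** *Let $t\in J_v$. If $v$ is high at $t$, then $\hat f(v)>t-\gamma$. Otherwise $\hat f(v)\le t+\gamma$.*

**Proof:** Let $K$ be the component containing $v$ of the subgraph of the skeleton induced by $\{u:t\in J_u\}$. Since $t$ is an odd multiple of $\gamma$, a neighbour $u$ of $K$ outside $K$ has $|c_s(u)-t|\ge9\gamma$. As $c_s$ is isotonic, (6) gives $\hat f(u)\ge t+5\gamma$ if $u$ is the parent of the top of $K$. It gives $\hat f(u)\le t-5\gamma$ if $u$ is a child of a vertex of $K$.

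Let $\tau=t\pm\gamma$. By these bounds, replacing the part of $\{\hat f>\tau\}$ inside $K$ by any upper set of $K$ yields an upper set of the skeleton. Lemma 2(b) then shows that $\{\hat f>\tau\}\cap K=\{f_K>\tau\}$, where $f_K$ is the regression of $K$ taken alone.

Let $S^K_u$ be the functions (1) for $K$ and the derivatives $G_u$. By (5) and induction from the leaves,
$$S_u^K(t-\gamma)\le\tilde S_u(t)\le S_u^K(t+\gamma)\qquad(u\in K).$$
The vertex $v$ is high exactly when $\tilde S_u(t)<0$ for all $u\succeq v$ in $K$. Both assertions now follow from Lemma 2(a). □

By (6) and Lemma 5, $v$ is high at the least point of $J_v$ and is not high at the greatest. Choose $t$ such that $v$ is high at $t$ but not at $t+2\gamma$. Then $t-\gamma<\hat f(v)\le t+3\gamma$. So $t+\gamma$ belongs to $\delta_{s+1}\mathbb Z$ and is within $\delta_{s+1}$ of $\hat f(v)$. Applying the final pass of Section 3 to these values gives $c_{s+1}$. Apart from the estimates, a round costs $O(|V|)$ operations.

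### 4.3 Computing the estimates

Fix $v\in V$ and write $c_s=c_s(v)$. For a term $i$ of $v$, let $s_i$ be the first round $s$, if any, in which $|y_i-c_s|>514\,\kappa\,\delta_s$. The term is *near* before round $s_i$ and *far* from then on.

*Near terms.* In round $s$ cover $[c_s-514\kappa\delta_s,\ c_s+514\kappa\delta_s]$ by $O(\kappa)$ disjoint intervals of length $\gamma$. Replace each near $y_i$ by the midpoint of its interval. This displaces the argument by at most $\gamma/2$, as (4) allows.

*Far terms.* Replace $\psi(t-y_i)$ by its tangent at $t=c_\sigma$. The tangent is recomputed only in the rounds
$$\sigma=s_i+2^j-1,\qquad j=0,1,2,\dots$$
The tangent of round $\sigma$ is thus used in the rounds $\sigma\le s\le2\sigma-s_i$. For a test point $t$ of such a round, (6) gives
$$|t-c_\sigma|\le4\delta_\sigma,\qquad|c_\sigma-y_i|\ge(514\kappa-2)\,\delta_{s_i}\ge512\,\kappa\,\delta_{s_i}.$$
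Lemma 1 applies, and the displacement is at most
$$\frac{4\kappa\,(4\delta_\sigma)^2}{512\,\kappa\,\delta_{s_i}}=\frac{\delta_{2\sigma-s_i}}{8}\le\frac{\delta_s}{8}=\frac\gamma2 .$$
This too is allowed by (4).

*Summation.* Each term stores a triple. For a near term it is $(w_i,0,0)$. For a far term it is $0$ followed by the two coefficients of its tangent, multiplied by $w_i$. A *query* asks for the sum of the triples over the terms which satisfy the conditions of summation in (4) and have $y_i$ in a given interval. One estimate needs a query for each of the $O(\kappa)$ intervals above, and one query on the whole line for the far terms.

Divide the terms of $v$ into as few *packets* of at most $k=N^4$ terms as possible. Sort each packet by $\tilde\alpha_i$ and cut it into at most $N$ consecutive groups of at most $N^3$ terms. Cut each group in the same way by $\tilde\beta_i$, and each resulting subgroup by $y_i$. This gives at most $N^3$ *cells* of at most $N$ terms. A cell stores the extreme values of its three keys and the sum of its triples. Changing a triple takes $O(1)$ operations.

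A query imposes at most four inequalities on the keys. Each of them has a constant truth value on all but at most $N^2$ cells. We scan the exceptional cells term by term, and use or discard the stored sums of the others. A query therefore costs $O(N^3)$ operations per packet.

After the last round, assign $c_L$ to the marked vertices. On each component evaluate (3), using $c_L$ for $a$ and $b$ and the computed approximations of $f^\pm$. Then make the final pass.

**Proposition 2** *For a rooted tree, positive weights and a $\kappa$–admissible $\psi$, this deterministic algorithm finds an $L$–digit solution in $O(r\log(\kappa L))$ operations. In particular, for every real $1<p<\infty$, an $L$–digit solution of the isotonic $l_p$–regression problem on a rooted tree can be found with $O(r\log(pL))$ arithmetic operations, comparisons and $(p-1)$th powers.*

**Proof:** All quantities substituted in (3) have error at most $2^{-L}$, and minima and maxima do not increase it. Correctness follows from (6) and Lemma 3.

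The preparation in Section 4.1 costs $O(r\log N)$. The rounds cost $O(L|V|)=O(r)$ apart from the estimates.

There are $O(r/k+|V|)=O(r/k)$ packets. For each of them, sorting costs $O(k\log k)$. The near terms form a shrinking segment of the list sorted by $y_i$, so the terms that become far are found at its ends. Every term changes its triple $O(\log L)$ times, and one list per round schedules these changes. Finally, the $O(\kappa L)$ queries cost $O(\kappa L\cdot N^3)=O(k)$. A packet thus costs $O(k\log N)$, and the total is $O(r\log N)$. □

## 5 Exact solutions and a lower bound

### 5.1 The exact problem

Fix $1<p<\infty$. As in [5], assume now that the weighted $l_p$–mean of a sample can be computed exactly in linear time. Let $\omega\Delta$ be the least difference of $\hat f$ across a slack edge, with $\omega=1$ if no edge is slack. The algorithm does not need to know $\omega$.

For $j=0,1,\dots$ compute an $L$–digit solution with $L=2^{2^j}$. Contract the edges across which it differs by at most $2^{1-L}\Delta$, and give each resulting block its $l_p$–mean. Accept the result if it is isotonic and, for every $x$, the derivatives $D_u$ of the vertices $u\preceq x$ in the block of $x$ have a nonpositive sum at the value of that block.

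If $2^j$ exceeds $\log2n$ before a result is accepted, run Stage 3 of Section 3 directly on $T$. In this run $\zeta_x$ is the exact mean of the observations of $x$ and $\eta=0$. We continue until all values are known.

**Proposition 3** *For fixed $1<p<\infty$, and with exact $l_p$–means in linear time, $\hat f$ can be computed exactly in*
$$O\big(r\,\min\{\log2n,\ \log\log(4/\omega)\}\big)$$
*operations. If the tree and the weights are fixed and the $y_i$ are independent random variables in $[0,1]$ with densities at most $\phi$, the expected number of operations is $O(r\log\log(4r\phi))$.*

**Proof:** The acceptance test takes $O(r)$ operations. An accepted function is optimal, because the negatives of the tested sums are Karush–Kuhn–Tucker multipliers for the edges.

If $2^{-L}<\omega/4$, exactly the tight edges are contracted and the candidate is $\hat f$. It passes the test, since otherwise slightly lowering the vertices $u\preceq x$ in the block of some $x$ would reduce the cost. Trial $j$ costs $O(r2^j)$ by Proposition 2, so the trials together obey the stated bound.

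In the final run, (2) again justifies the contractions. The middle part is finished at once, and the outer parts have at most $3/4$ of the vertices. This run costs $O(r\log2n)$, and it is reached only if $\log2n=O(\log\log(4/\omega))$.

Now let the data be random. If the edge above $x$ is slack, then $\hat f(x)=z_x$, and the parent of $x$ has the value it takes in the regression of the tree with the subtree of $x$ removed. This last value is independent of $z_x$.

By (1), $z_x$ is nondecreasing in every observation, and it increases by $\xi$ when all observations do. Shifting one observation by $\xi>0$ changes the probability of the event $z_x\ge t$ by at most $\phi\xi$. Indeed, given the others, the event confines that observation to a half-line. Shifting the observations one at a time gives
$$\Pr(t-\xi\le z_x<t)\le r\phi\xi\qquad\text{for every }t.$$
As $\Delta\le1$, summing over the edges gives $\Pr(\omega\le\xi)\le nr\phi\xi$ for $\xi<1$. Hence $\mathbb E\log(4/\omega)=O(\log(4r\phi))$, and Jensen's inequality completes the proof. □

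### 5.2 Losses given as a black box

The algorithm of Proposition 2 uses $\psi$ only through $\kappa$ and values of $\psi$ and $\psi'$. An adversary argument of the usual kind (see [15]) shows that, at high accuracy, no deterministic method of this type has a better order of complexity. The statement concerns the class of admissible losses. It is not a lower bound for a known exponent $p$.

**Proposition 4** *Suppose that a deterministic algorithm finds an $L$–digit solution for every $1$–admissible $\psi$, and learns $\psi$ only by evaluating $\psi$ and $\psi'$. Then on some path with $n$ vertices and $r=2n$ observations it makes at least*
$$n\Big(\tfrac12\log\frac{L}{\log(100n)}-1\Big)$$
*evaluations. This is $\Omega(r\log L)$ for $L\ge\log^2(100n)$.*

**Proof:** Give the $i$th vertex from the bottom the observations $0$ and $2u_i$, where $u_i=1+i/n$, with unit weights. Thus $\Delta=4$. Start from $\psi(u)=u$.

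For each $i$ we maintain the zero $t$ of $D_i(t)=\psi(t)+\psi(t-2u_i)$ and a radius $\lambda$ such that no evaluation has been made in $(t-\lambda,t+\lambda)$. Initially $t=u_i$ and $\lambda=1/(100n)$. These intervals are disjoint and will only shrink. The zeros therefore stay in increasing order and form the regression.

Let $b(u)=(1-u^2)^3$ on $[-1,1]$ and $b(u)=0$ elsewhere. Then $|b'|\le2$ and $|b''|\le6$. Two options agree with all earlier answers: keep $\psi$, or add $\lambda^3b((u-t)/\lambda)$ to it. As long as $1\le D_i'\le3$, their zeros differ by at least $\lambda^3/3$ and at most $\lambda^3$.

When an evaluation falls into the interval, choose an option whose zero is at distance at least $\lambda^3/6$ from it, and answer accordingly. Take $\lambda^3/6$ as the new radius. The added functions are supported in $[1,3]$, and their first and second derivatives total at most $12/100$ in absolute value. So $\psi$ remains $1$–admissible and $1\le D_i'\le3$.

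Since $\lambda^3/6\ge\lambda^4$, after $j$ evaluations in the interval we have $\lambda\ge(100n)^{-4^j}$. The output must be valid for both remaining options. This forces $\lambda^3/3\le8\cdot2^{-L}$, and hence $\lambda^4\le2^{-L}$. Therefore $4^{j+1}\log(100n)\ge L$ for each of the $n$ intervals. □
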